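\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Best}{\mathsf{Best}}
\newcommand{\Net}{\mathsf{Net}}
\newcommand{\poly}{\mathrm{poly}}

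\title{Planning in Observable POMDPs with Multiplicative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich, Moitra and Rohatgi showed that in a $\gamma$-observable POMDP with $S$ states, $A$ actions, $O$ observations and horizon $H$, a policy with additive error $\ep$ can be found in time $H(OA)^{O(\log(SH/\ep)/\gamma^4)}$. Such a guarantee is empty when the optimal value is below $\ep$, and the optimal value can be exponentially small in the horizon. We ask: \emph{can one efficiently find a policy that earns almost all of the optimal value, whatever its size?}

We give a deterministic algorithm that earns a $(1-\ep)$ fraction of the optimum, for arbitrary nonnegative rewards, using $(OA)^{O(\log(SH/\ep)/\gamma^2)}$ operations. It assumes nothing about the transitions, and it extends to the larger class of decodable POMDPs. Under the Exponential Time Hypothesis, the factor $\gamma^{-2}$ in the exponent is optimal, even for approximating the value within a factor of two. Short-memory policies cannot achieve our guarantee. We show instead that the distant past can be replaced by a signed prior on $O(\gamma^{-2})$ states, with an error that is small relative to the value still attainable.
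\end{abstract}

\section{Introduction}

In a \emph{partially observable Markov decision process (POMDP)}, an agent steers a hidden state that it sees only through a noisy sensor. The \emph{planning} problem is to find a good policy when the model is known. Exact planning is $\mathsf{PSPACE}$-hard \cite{PT87}, and so is approximating the optimal value $V^*$ within a constant factor \cite{LGM01}. Golowich, Moitra and Rohatgi \cite{GMR22,GMR23} showed that an informative sensor changes the picture: for rewards in $[0,1]$, a policy of value at least $V^*-\ep$ can then be found in quasipolynomial time.

Additive error is not always the right measure. Suppose that the task is to survive for $H$ steps, each of which carries an unavoidable risk, or to maximize the chance of a rare event. Then $V^*$ may be $2^{-\Omega(H)}$, and good and bad policies may differ by an exponential factor while all being $\ep$-optimal. To tell them apart with an additive algorithm we must take $\ep<V^*$, and its running time becomes exponential. Rewards of very different magnitudes cause the same difficulty. In this paper we obtain the multiplicative guarantee $V^\pi\ge(1-\ep)V^*$ with no additional assumption.

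\paragraph{Observability and decodability.} Let $\bO_h(\cdot|x)$ be the law of the observation emitted by state $x$ at step $h$, and let $\bO_h$ be the matrix with these rows. We use two conditions on the sensor.

\begin{definition}[\cite{EKM07,GMR22,DJS26}]\label{def:sensors}
A POMDP is \emph{$\gamma$-observable} if $\norm{\bO_h^\top b-\bO_h^\top b'}_1\ge\gamma\norm{b-b'}_1$ for every $h$ and all distributions $b,b'$ on states. It is \emph{$\rho$-decodable} if for every $h$ there is a randomized decoder $D_h(\cdot|y)$, from observations to states, such that
\[
\sum_y \bO_h(y|x)\,D_h(x|y)\ge\rho\qquad\text{for every state }x.
\]
\end{definition}

The second condition is due to Dobson, Jog and Shiu \cite{DJS26}, who showed that it follows from the first with $\rho=\Omega(\gamma^2)$. It is strictly weaker, and it allows fewer observations than states.

\paragraph{Main results.} The main theorem of \cite{GMR22} gives additive error $\ep$ in a $\gamma$-observable POMDP in time $H(OA)^{O(\log(SH/\ep)/\gamma^4)}$. The algorithm of \cite{DJS26} gives additive error $\ep$ in a $\rho$-decodable POMDP in time $(SAOH/\ep)^{O(\log(H/\ep)/\rho)}$. Both require bounded rewards. We prove the following.

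\begin{theorem}\label{thm:main}
There are a universal constant $C$ and a deterministic algorithm with the following guarantee. Given $\ep\in(0,1)$, $\rho\in(0,1]$ and a $\rho$-decodable POMDP with arbitrary nonnegative rewards, it outputs a policy $\hat\pi$, together with its value, such that
\[
V^{\hat\pi}\ge(1-\ep)\,V^*.
\]
It uses $(OA)^{C\log(SH/\ep)/\rho}$ arithmetic operations, on numbers of polynomial bit length. In particular, for a $\gamma$-observable POMDP it uses $(OA)^{4C\log(SH/\ep)/\gamma^2}$ operations.
\end{theorem}

The operation count does not depend on $V^*$ or on the scale of the rewards. The output is an explicit finite-state controller. For rewards in $[0,1]$ we have $V^*\le H$, so running the algorithm with $\ep/H$ recovers the theorem of \cite{GMR22} with $\gamma^2$ in place of $\gamma^4$. When $V^*=2^{-\Omega(H)}$, the earlier bounds give a constant-factor approximation only in time exponential in $H$, and ours remains quasipolynomial. To our knowledge, no subexponential-time multiplicative approximation was known under either condition of Definition~\ref{def:sensors}.

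The proof rests on a replacement for filter stability in which errors are weighted by an arbitrary payoff.

\begin{theorem}[Sparse restarts; informal statement of Theorem~\ref{thm:restart}]\label{thm:restart-informal}
Fix $L$ consecutive steps of a $\rho$-decodable POMDP, a policy, a prior on the first state, and a payoff $g\ge0$ on the last state. For each sequence of actions and observations, the prior can be replaced by a signed vector supported on at most $\lceil4/\rho\rceil$ states so that the following holds. The expected $g$-weighted error in the final belief is at most $2S\rho^{-1/2}e^{-\rho L/10}$ times the best expected payoff of an agent who is told the first state.
\end{theorem}

The bound does not involve $\max_x g(x)$. It therefore remains useful when all of the payoff comes from trajectories of tiny probability.

\paragraph{Lower bounds.} The lower bound of \cite{GMR22} shows that the exponent must grow at least like $1/\gamma$. For multiplicative error we raise this to $1/\gamma^2$, which matches Theorem~\ref{thm:main}.

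\begin{theorem}[Lower bound; informal statement of Theorem~\ref{thm:eth}]\label{thm:eth-informal}
Under the Exponential Time Hypothesis, approximating the value of $\gamma$-observable POMDPs within a factor of two requires time $K^{\Omega(\log K/\gamma^2)}$, where $K=\max\{S,A,O,H\}$.
\end{theorem}

The policies of \cite{GMR22} look only at a short window of recent actions and observations. No sharper analysis of such policies could prove Theorem~\ref{thm:main}.

\begin{proposition}[Lower bound against short memory]\label{prop:window}
For every $H\ge5$ there is a $\frac18$-observable POMDP with horizon $H$, five states, five observations and two actions, in which $V^*>0$ and every policy of window length at most $H-4$ has value at most $\frac56V^*$.
\end{proposition}

\paragraph{Discussion.} It matters that we maximize a reward, since minimizing a cost within any factor is $\mathsf{NP}$-hard. Indeed, one trial of the reduction in \cite{GMR22}, with one variable assigned per step, is a polynomial-size observable POMDP whose least failure probability is zero exactly when the formula is satisfiable. Theorem~\ref{thm:eth-informal} concerns multiplicative error only; we do not claim that $\gamma^{-2}$ is optimal for additive error. Finally, the exponent in \cite{DJS26} has no $\log S$ term, and we do not know whether that term can be removed for multiplicative error.

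\subsection{Related work}

\paragraph{Planning with informative sensors.} Burago, de Rougemont and Slissenko \cite{BRS96} gave an approximation algorithm for deterministic sensors with preimages of bounded size. The two works closest to ours are \cite{GMR22,DJS26}. The first proves that the Bayes filter forgets its prior exponentially fast in expectation. It also has a second bound with $\gamma^{-2}$ in the exponent, at the price of an extra logarithmic factor there. The second discards the event that the decoder fails $L$ times in a row, and writes the belief as a mixture over the time of the last correct guess. Both arguments neglect events of small probability, which is why they give additive error. We take from \cite{DJS26} the notion of decodability and the device of adjoining the decoder's guesses to the history.

\paragraph{Point-based planning.} Our algorithm represents policies by their value vectors, following Smallwood and Sondik \cite{SS73}. It performs backups at finitely many points, following Pineau, Gordon and Thrun \cite{PGT06}, and Lemma~\ref{lem:prune} is a weighted form of the usual error bound for such backups. What is new is the choice of the points and the proof that they suffice.

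\paragraph{Tools.} The law of the initial state given the current state and the observations is a familiar object in filter stability; see \cite{BCL04}. Controlling a sequence of rank-one updates through a determinant is standard in linear bandits \cite{DHK08}. Deducing exponential decay from a bound on tail sums goes back to Datko \cite{Dat72}, and Lemma~\ref{lem:pivot} is an analysis of greedy column pivoting \cite{BG65}. Our hardness proof adds a gadget to the repeated clause test of \cite{GMR22}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} explains the main ideas. Section~\ref{sec:restart} proves the sparse restart theorem, and Section~\ref{sec:planning} derives Theorem~\ref{thm:main} from it. Section~\ref{sec:lower} contains both lower bounds. Three elementary lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Preliminaries}\label{sec:prelim}

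Logarithms are natural, and $e_x$ is a standard basis vector. Inequalities between vectors hold coordinatewise. A vector is \emph{$r$-sparse} if it has at most $r$ nonzero entries. For a vector $g\ge0$ we use the seminorm
\[
\norm{v}_g=\sum_x g(x)|v(x)|.
\]

\subsection{POMDPs}

A POMDP has a set $\cS$ of $S$ states, $A$ actions, $O$ observations and a horizon $H$. We assume $S,A,O,H\ge2$. The first state is $x_1\sim b_1$. At step $h<H$ the agent chooses an action $a_h$ and earns $R_h(x_h,a_h)\ge0$. The state then moves to $x_{h+1}\sim\bT_h(\cdot|x_h,a_h)$, and the agent sees $o_{h+1}\sim\bO_{h+1}(\cdot|x_{h+1})$. The agent's decisions depend only on its earlier actions and observations. The model is given by explicit tables of rational numbers.

In \cite{GMR22,DJS26} the reward is a function of the observation $o_{h+1}$. This is a special case: replacing such a reward by its expectation given $(x_h,a_h)$ preserves the value of every policy.

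We need the following result of \cite{DJS26}. Appendix~\ref{app:lemmas} gives a short proof with this constant.

\begin{lemma}\label{lem:decodable}
Every $\gamma$-observable POMDP is $(\gamma^2/4)$-decodable.
\end{lemma}

\subsection{Belief states, policies, and value functions}

A \emph{segment} from step $h$ to step $h'$ is a sequence $\tau=(a_h,o_{h+1},\dots,a_{h'-1},o_{h'})$. A \emph{policy from step $h$} assigns an action to each segment that starts at $h$ and ends before $H$. For such a policy $\pi$, let $\pi[h']$ be the set of segments from $h$ to $h'$ whose actions agree with $\pi$. A randomized policy is a mixture of deterministic ones, so it never does better than the best of them.

We work with unnormalized beliefs. Define $S\times S$ matrices by
\[
M_h(a,y)(x',x)=\bO_{h+1}(y|x')\,\bT_h(x'|x,a),\qquad
M_\tau=M_{h'-1}(a_{h'-1},o_{h'})\cdots M_h(a_h,o_{h+1}).
\]
For $\tau\in\pi[h']$ we have
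\begin{equation}\label{eq:M}
M_\tau(x',x)=\Pr\nolimits^\pi[\tau,\ x_{h'}=x'\mid x_h=x].
\end{equation}
Thus, for a prior $v$, the vector $M_\tau v$ is the posterior belief multiplied by the probability of $\tau$.

The \emph{value vector} $\alpha^\pi\ge0$ of a policy from step $h$ lists its expected total reward from step $h$ on, for each value of $x_h$. Put $V_h^*(v)=\max_\pi\ip{\alpha^\pi}{v}$. For a policy from step $1$ we write $V^\pi=\ip{\alpha^\pi}{b_1}$, and we write $V^*=V_1^*(b_1)$.

Fix $h'>h$. Let $\beta^\pi\ge0$ list the expected reward of $\pi$ in steps $h,\dots,h'-1$, and let $\pi|\tau$ be the continuation of $\pi$ after $\tau$. By \eqref{eq:M}, for every $v\in\R^{\cS}$,
\begin{equation}\label{eq:split}
\ip{\alpha^\pi}{v}=\ip{\beta^\pi}{v}+\sum_{\tau\in\pi[h']}\ip{\alpha^{\pi|\tau}}{M_\tau v}.
\end{equation}
The continuations can be chosen independently of each other, so
\begin{equation}\label{eq:bellman}
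V_h^*(v)=\max_\pi\Big\{\ip{\beta^\pi}{v}+\sum_{\tau\in\pi[h']}V_{h'}^*(M_\tau v)\Big\}.
\end{equation}
Finally, being told the state once is worth at most a factor of $S$:
\begin{equation}\label{eq:told}
\sum_x v(x)V_h^*(e_x)\le S\,V_h^*(v)\qquad\text{for all }v\ge0.
\end{equation}
Indeed, value vectors are nonnegative, so each term on the left is at most $V_h^*(v)$.

\section{Technical overview}\label{sec:overview}

\paragraph{Weighting errors by value.} A state of tiny posterior probability may account for most of the value, so total variation is the wrong way to compare beliefs. We use $\norm{\cdot}_g$, where $g(x)$ is roughly the optimal value from state $x$. By \eqref{eq:told}, a small relative error in this seminorm is a small relative error in value. We do not know $g$ in advance, but a planner that works backwards in time has computed it by the time it is needed.

The difficulty is that weighting by future value tilts the law of the observations. The decoder is right with probability at least $\rho$ at each step, but a policy may collect all of its reward on trajectories where the decoder is always wrong. We therefore compare the given policy with another agent, one that profits from correct guesses.

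\paragraph{Fingerprints.} Consider a window of steps $0,\dots,L$. Given the observations so far, each current state $x$ has a \emph{fingerprint}: the conditional law of $x_0$ given $x_t=x$. The prior affects the current belief only through its correlation with these fingerprints, so we want the valuable ones to lie near a subspace of low dimension. We maintain a quadratic form $Q_t$, which at each step we halve in the direction of the fingerprint of the decoder's guess. Our potential $\Psi_t$ is the expected size, under $Q_t$, of the fingerprint of the true state, weighted by the value of that state.

\paragraph{An agent that bets on one guess.} Suppose that an agent is told $x_s$, and hence knows the true fingerprint at step $s$. It follows the given policy and watches the size of this fingerprint shrink. At one random time it trusts the decoder and plays optimally for the guessed state. It picks each time with probability equal to the fraction of the original size that was lost at that time. These fractions sum to at most one, so this is a legitimate strategy.

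Fingerprints form a martingale in reverse time. Hence, on average, a correct guess shrinks the old fingerprint by at least as much as it shrinks the current one. After weighting by the original size, the agent collects at least $\frac\rho2\Psi_t$ from each later step $t$. It cannot collect more than the optimum, which under the same weighting is $\Psi_s$. Therefore
\[
\frac\rho2\sum_{t>s}\Psi_t\le\Psi_s.
\]
This does not say that the potential decreases at every step, but it does force it to decay like $e^{-\Omega(\rho L)}$. Meanwhile the determinant of $Q_L$ is $2^{-L}$, so only $O(1/\rho)$ directions can have shrunk at a comparable rate. The valuable fingerprints must lie close to the span of those directions.

\paragraph{Planning.} We cut the horizon into blocks of length $L=O(\rho^{-1}\log(SH/\ep))$. For each possible segment in a block, and each choice of $O(1/\rho)$ states at its start, we put a net on the resulting subspace of beliefs at its end. We keep one continuation policy for each point of each net. Each block then loses only an $\ep/H$ fraction of the optimal value, whatever the belief at its start.

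\section{Sparse restarts of belief states}\label{sec:restart}

\begin{theorem}\label{thm:restart}
Consider a $\rho$-decodable POMDP and steps $1\le h<h+L\le H$. Let $r=\lceil4/\rho\rceil$. For a vector $g\ge0$, define
\[
u(x)=\max_{\pi'}\ \E^{\pi'}[g(x_{h+L})\mid x_h=x]=\max_{\pi'}\sum_{\tau\in\pi'[h+L]}\norm{M_\tau e_x}_g.
\]
Then for every policy $\pi$ from step $h$ and every $v\in\R^{\cS}$,
\[
\sum_{\tau\in\pi[h+L]}\ \min_{r\text{-sparse }c\in\R^{\cS}}\norm{M_\tau v-M_\tau c}_g\ \le\ \frac{2S}{\sqrt\rho}\,e^{-\rho L/10}\,\norm{v}_u.
\]
\end{theorem}

Throughout this section we fix $g$ and $\pi$, and we relabel the steps $h,\dots,h+L$ as $0,\dots,L$. Let
\[
u_t(x)=\max_{\pi'}\ \E^{\pi'}[g(x_L)\mid x_t=x],
\]
where $\pi'$ ranges over policies from step $t$. Thus $u_0=u$ and $u_L=g$.

\subsection{Fingerprints and quadratic forms}

Fix a strictly positive vector $w\ge u$; we will let $w$ decrease to $u$ at the end. Define a distribution $\mu$ by
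\[
\mu(x)=\frac1{\kappa\,w(x)},\qquad\text{where }\kappa=\sum_x\frac1{w(x)}.
\]
All expectations below refer to the following process. Draw $x_0\sim\mu$, follow $\pi$, and at each step $t\ge1$ draw a guess $\hat x_t\sim D_t(\cdot|o_t)$ with fresh randomness. The guesses do not affect the actions. By the choice of $\mu$,
\begin{equation}\label{eq:mass}
\E[g(x_L)]\le\E[u_0(x_0)]\le S/\kappa.
\end{equation}

Let $\tau_t$ be the segment from step $0$ to step $t$, and let $\cF_t=(\tau_t,\hat x_1,\dots,\hat x_t)$. The \emph{fingerprint} of a state $x$ at step $t$ is the distribution $f_t(x)$ on $\cS$ given by
\begin{equation}\label{eq:fingerprint}
f_t(x)(i)=\frac{M_{\tau_t}(x,i)\,\mu(i)}{(M_{\tau_t}\mu)(x)}.
\end{equation}
If the denominator is zero we put $f_t(x)=\mu$. Write $F_t=f_t(x_t)$ for the fingerprint of the true state. The guesses are independent of the states given the observations, so \eqref{eq:M} and Bayes' rule give $F_t=\E[e_{x_0}\mid\cF_t,x_t]$. In particular $F_0=e_{x_0}$.

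\begin{lemma}\label{lem:fingerprint}
For $0\le s<t\le L$, the following hold almost surely.
\begin{enumerate}
\item $\E[F_s\mid\cF_t,x_t]=F_t$.
\item $F_t$ is a function of $(\cF_{t-1},x_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $(\cF_s,x_s)$, everything after step $s$ is independent of $x_0$. Hence $F_s=\E[e_{x_0}\mid\cF_t,x_s,x_t]$, and the first claim follows from the tower property. For the second, the action $a_{t-1}$ is determined by $\tau_{t-1}$. The observation $o_t$ enters \eqref{eq:fingerprint} only through a factor $\bO_t(o_t|x)$ in both the numerator and the denominator. For $x=x_t$ this factor is almost surely positive, so it cancels.
\end{proof}

Let $q_t=f_t(\hat x_t)$ be the fingerprint of the guess. It is a distribution, so it is nonzero. Define positive definite matrices and quadratic forms by
\[
\Sigma_0=I,\qquad Q_t(z)=z^\top\Sigma_t^{-1}z,\qquad
\Sigma_t=\Sigma_{t-1}+\frac{q_tq_t^\top}{Q_{t-1}(q_t)}\quad(t\ge1).
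\]
Both $\Sigma_t$ and $Q_t$ are determined by $\cF_t$. The matrix determinant lemma gives $\det\Sigma_t=2\det\Sigma_{t-1}$, so
\begin{equation}\label{eq:det}
\Sigma_L\succeq I\qquad\text{and}\qquad\det\Sigma_L=2^L.
\end{equation}
By the Sherman--Morrison formula, the decrement at step $t$ is
\begin{equation}\label{eq:decrement}
d_t(z):=Q_{t-1}(z)-Q_t(z)=\frac{(z^\top\Sigma_{t-1}^{-1}q_t)^2}{2\,Q_{t-1}(q_t)}.
\end{equation}
Thus $d_t$ is nonnegative and convex, and $d_t(q_t)=\frac12Q_{t-1}(q_t)$.

\subsection{Decay of the potential}

Define the potential
\[
\Psi_t=\E\big[u_t(x_t)\,Q_t(F_t)\big].
\]
The next lemma is the main step of the paper.

\begin{lemma}\label{lem:bet}
For every $0\le s<L$, we have $\displaystyle\frac\rho2\sum_{t=s+1}^L\Psi_t\le\Psi_s$.
\end{lemma}

\begin{proof}
Condition on a value of $(\cF_s,x_s)$ of positive probability. This fixes the vector $F_s$ and the number $Q_s(F_s)>0$. Consider the following agent, started at step $s$. It draws $\zeta$ uniformly from $(0,1)$. It continues to follow $\pi$, generating the guesses $\hat x_t$ itself and updating $Q_t$. Let $\theta$ be the first step $t\in\{s+1,\dots,L\}$ at which
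\[
Q_t(F_s)<\zeta\,Q_s(F_s),
\]
if there is one. At step $\theta$ the agent switches to a policy that attains $u_\theta(\hat x_\theta)$. If there is no such step, it follows $\pi$ to the end.

Since $(\cF_s,x_s)$ is fixed, the agent uses only its observations and its private randomness. It is therefore a randomized policy from step $s$, and the expectation of its payoff $g(x_L)$ is at most $u_s(x_s)$.

We next bound this payoff from below. Couple the agent with the process that always follows $\pi$, so that the two agree up to step $\theta$. The sequence $Q_t(F_s)$ is nonincreasing in $t$, and $\zeta$ is independent of that process. So, given the entire process, $\theta=t$ has probability $d_t(F_s)/Q_s(F_s)$. If $\theta=t$ and $\hat x_t=x_t$, then the agent's expected payoff, given $\zeta$ and everything up to step $t$, is $u_t(x_t)$. In every other case its payoff is nonnegative. Hence
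\[
u_s(x_s)\ \ge\ \sum_{t=s+1}^L\E\left[\frac{d_t(F_s)}{Q_s(F_s)}\,\one[\hat x_t=x_t]\,u_t(x_t)\ \middle|\ \cF_s,x_s\right].
\]
Multiplying by $Q_s(F_s)$ and removing the conditioning gives
\begin{equation}\label{eq:bet}
\Psi_s\ \ge\ \sum_{t=s+1}^L\E\big[d_t(F_s)\,\one[\hat x_t=x_t]\,u_t(x_t)\big].
\end{equation}

It remains to bound each term of \eqref{eq:bet}. We have
\begin{align}
\E\big[d_t(F_s)\,\one[\hat x_t=x_t]\,u_t(x_t)\big]
&\ge\E\big[d_t(F_t)\,\one[\hat x_t=x_t]\,u_t(x_t)\big]\label{eq:jensen}\\
&=\tfrac12\,\E\big[Q_{t-1}(F_t)\,\one[\hat x_t=x_t]\,u_t(x_t)\big]\label{eq:hit}\\
&\ge\tfrac\rho2\,\E\big[Q_{t-1}(F_t)\,u_t(x_t)\big]\label{eq:decode}\\
&\ge\tfrac\rho2\,\Psi_t.\label{eq:mono}
\end{align}
These steps are justified as follows.
\begin{itemize}
\item For \eqref{eq:jensen}, condition on $(\cF_t,x_t)$. This fixes the convex function $d_t$ and the other two factors. Now apply Jensen's inequality and part 1 of Lemma~\ref{lem:fingerprint}.
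\item For \eqref{eq:hit}, note that $F_t=q_t$ when $\hat x_t=x_t$, and use \eqref{eq:decrement}.
\item For \eqref{eq:decode}, condition on $(\cF_{t-1},x_t)$. By part 2 of Lemma~\ref{lem:fingerprint}, this fixes $Q_{t-1}(F_t)\,u_t(x_t)$. The conditional probability that $\hat x_t=x_t$ is $\sum_y\bO_t(y|x_t)D_t(x_t|y)\ge\rho$.
\item For \eqref{eq:mono}, use $Q_{t-1}\ge Q_t$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:decay}
We have $\displaystyle\Psi_L\le\frac{3S}{\rho\kappa}\,e^{-2\rho L/5}$.
\end{corollary}

\begin{proof}
Let $\Phi_s=\sum_{t=s}^L\Psi_t$. For $s<L$, Lemma~\ref{lem:bet} gives $\Phi_s=\Psi_s+\Phi_{s+1}\ge(1+\rho/2)\Phi_{s+1}$. It also gives $\Phi_0\le(1+2/\rho)\Psi_0\le3\Psi_0/\rho$. Therefore
\[
\Psi_L=\Phi_L\le\frac3\rho\,(1+\rho/2)^{-L}\,\Psi_0.
\]
Since $Q_0(F_0)=1$, we have $\Psi_0\le S/\kappa$ by \eqref{eq:mass}. Finally, concavity gives $\log(1+\rho/2)\ge\rho\log(3/2)\ge2\rho/5$ for $\rho\in(0,1]$.
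\end{proof}

\subsection{From the potential to a sparse prior}

For a positive definite matrix $\Sigma$, write $|\xi|_\Sigma=\sqrt{\xi^\top\Sigma\xi}$. The following lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:pivot}
Let $\Sigma\succeq I$ and let $r\ge1$ be an integer. For every $\xi\in\R^{\cS}$ there is an $r$-sparse vector $\xi'$ with $|\xi-\xi'|_\Sigma\le(\det\Sigma)^{1/(2r)}\norm{\xi}_1$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:restart}}]
Define $\xi(i)=v(i)/\mu(i)$, so that $\norm{\xi}_1=\kappa\norm{v}_w$. For each value of $\cF_L=(\tau,\hat x_1,\dots,\hat x_L)$, Lemma~\ref{lem:pivot} and \eqref{eq:det} give an $r$-sparse vector $\xi'$ with
\begin{equation}\label{eq:xi}
|\xi-\xi'|_{\Sigma_L}\le2^{L/(2r)}\kappa\norm{v}_w\le e^{\rho L/10}\kappa\norm{v}_w.
\end{equation}
Here we used $r\ge4/\rho$ and $(\log2)/8<1/10$. Let $c'(i)=\mu(i)\xi'(i)$, which is also $r$-sparse. By \eqref{eq:fingerprint},
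\[
\big(M_\tau(v-c')\big)(x)=(M_\tau\mu)(x)\cdot\ip{f_L(x)}{\xi-\xi'}.
\]
This identity also holds when $(M_\tau\mu)(x)=0$, because $\mu>0$ and so row $x$ of $M_\tau$ then vanishes.

For $\tau\in\pi[L]$, the probability of $(\tau,\hat x_1,\dots,\hat x_L)$ together with $x_L=x$ is $(M_\tau\mu)(x)\prod_tD_t(\hat x_t|o_t)$. For each $\tau$, we bound the minimum over $c$ by the average error of $c'$ over the guesses. This gives
\begin{align*}
\sum_{\tau\in\pi[L]}\min_{r\text{-sparse }c}\norm{M_\tau(v-c)}_g
&\le\E\big[g(x_L)\,|\ip{F_L}{\xi-\xi'}|\big]\\
&\le e^{\rho L/10}\kappa\norm{v}_w\cdot\E\big[g(x_L)\sqrt{Q_L(F_L)}\big]\\
&\le e^{\rho L/10}\kappa\norm{v}_w\cdot\sqrt{\E[g(x_L)]\cdot\Psi_L}\\
&\le S\sqrt{3/\rho}\;e^{-\rho L/10}\norm{v}_w.
\end{align*}
The second line uses $|\ip{F}{z}|\le\sqrt{Q_L(F)}\,|z|_{\Sigma_L}$ and \eqref{eq:xi}. The third is the Cauchy--Schwarz inequality, with $u_L=g$. The fourth uses \eqref{eq:mass} and Corollary~\ref{cor:decay}. The left-hand side does not depend on $w$, so letting $w$ decrease to $u$ proves the theorem.
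\end{proof}

\section{Planning with sparse restarts}\label{sec:planning}

Guessing uniformly at random shows that every POMDP is $(1/S)$-decodable, so we may assume $\rho\ge1/S$. Set
\begin{equation}\label{eq:params}
\eta=\frac{\ep}{3HS^2},\qquad r=\Big\lceil\frac4\rho\Big\rceil,\qquad L=\Big\lceil\frac{10}\rho\log\frac{2S^2}\eta\Big\rceil.
\end{equation}
The factor $2S\rho^{-1/2}e^{-\rho L/10}$ in Theorem~\ref{thm:restart} is then at most $\eta$. Let $N=\lceil(H-1)/L\rceil$. Place checkpoints at steps $h_j=1+jL$ for $0\le j<N$, and at $h_N=H$. Every block between checkpoints has length $L$, except that the last may be shorter.

The algorithm builds a library $\Gamma_j$ of policies from step $h_j$, for $j=N,\dots,1$, and stores their value vectors. Write
\[
\hat V_j(v)=\max_{\pi\in\Gamma_j}\ip{\alpha^\pi}{v}.
\]
Let $\Pi_j$ be the class of policies from step $h_j$ that act arbitrarily until step $h_{j+1}$ and then follow a member of $\Gamma_{j+1}$, chosen as a function of the segment seen in the block. For $v\in\R^{\cS}$, which may have negative entries, define
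\begin{equation}\label{eq:W}
W_j(v)=\max_{\pi\in\Pi_j}\ip{\alpha^\pi}{v}
=\max_\pi\Big\{\ip{\beta^\pi}{v}+\sum_{\tau\in\pi[h_{j+1}]}\hat V_{j+1}(M_\tau v)\Big\}.
\end{equation}
The second equality follows from \eqref{eq:split}.

Let $\Best_j(v)\in\Pi_j$ be a maximizer. It is found by backward induction on the tree of segments in the block. A leaf $\tau$ has value $\hat V_{j+1}(M_\tau v)$. An internal node $\tau$ that ends at step $h$ has value
\[
\max_a\Big\{\ip{R_h(\cdot,a)}{M_\tau v}+\sum_y\text{(value of the node $(\tau,a,y)$)}\Big\}.
\]
This computes $\Best_j(v)$ and its value vector in $(OA)^L\,|\Gamma_{j+1}|\,\poly(S)$ operations. The policy is stored as a tree whose leaves point into $\Gamma_{j+1}$.

We call $\Best_j$ at the points of the following nets, which are constructed in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:net}
Let $g\ge0$, and let $E\subseteq\R^{\cS}$ be the span of at most $r$ given vectors. There is a set $\Net(E,g)$ of at most $(3rS/\eta)^r$ vectors with the following property: for every $p\in E$ there are $z\in\Net(E,g)$ and $\lambda\ge0$ with $\norm{p-\lambda z}_g\le\eta\norm{p}_g$. The set can be listed with $\poly(r,S)$ rational operations per element.
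\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{Sparse-Restart Planning}}\label{alg:srp}
\begin{algorithmic}[1]
\State $\Gamma_N\gets\{\text{the empty policy}\}$ \Comment{its value vector is $0$}
\For{$j=N-1,\dots,1$}
\State $g_j(x)\gets W_j(e_x)$ for every state $x$
\State $\cN_j\gets\emptyset$
\For{every segment $\tau$ from $h_{j-1}$ to $h_j$ and every $J\subseteq\cS$ with $|J|\le r$}
\State $\cN_j\gets\cN_j\cup\Net\big(\mathrm{span}\{M_\tau e_i:i\in J\},\,g_j\big)$
\EndFor
\State $\Gamma_j\gets\{\Best_j(z):z\in\cN_j\}$
\EndFor
\State \textbf{return} $\hat\pi=\Best_0(b_1)$ and its value $W_0(b_1)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:srp} never uses the decoder, which appears only in the analysis. The next two lemmas bound what is lost by keeping the library $\Gamma_j$ instead of the whole class $\Pi_j$.

\begin{lemma}\label{lem:prune}
Let $1\le j<N$. For all $p\in\R^{\cS}$, $z\in\cN_j$ and $\lambda\ge0$, we have $W_j(p)-\hat V_j(p)\le\norm{p-\lambda z}_{g_j}$.
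\end{lemma}

\begin{proof}
Let $\alpha$ and $\alpha'$ be the value vectors of $\Best_j(p)$ and $\Best_j(z)$. By the definition of $g_j$, both lie between $0$ and $g_j$. By the optimality of $\alpha'$ at $z$, we have $\ip{\alpha-\alpha'}{z}\le0$. Since $\Best_j(z)\in\Gamma_j$,
\[
W_j(p)-\hat V_j(p)\le\ip{\alpha-\alpha'}{p}\le\ip{\alpha-\alpha'}{p-\lambda z}\le\norm{p-\lambda z}_{g_j}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:block}
Let $1\le j<N$. For every $v\ge0$ and every policy $\pi$ from step $h_{j-1}$,
\[
\sum_{\tau\in\pi[h_j]}\big(W_j(M_\tau v)-\hat V_j(M_\tau v)\big)\le\frac\ep H\,V^*_{h_{j-1}}(v).
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:restart} to the block from $h_{j-1}$ to $h_j$ with $g=g_j$, and let $u$ be the vector defined there. We obtain $r$-sparse vectors $c_\tau$ whose errors $\delta_\tau=\norm{M_\tau v-M_\tau c_\tau}_g$ satisfy $\sum_\tau\delta_\tau\le\eta\norm{v}_u$.

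The vector $M_\tau c_\tau$ lies in one of the subspaces enumerated by the algorithm. By Lemma~\ref{lem:net}, there are $z\in\cN_j$ and $\lambda\ge0$ with
\[
\norm{M_\tau v-\lambda z}_g\le\delta_\tau+\eta\norm{M_\tau c_\tau}_g\le2\delta_\tau+\eta\norm{M_\tau v}_g.
\]
The definition of $u$ gives $\sum_\tau\norm{M_\tau v}_g\le\norm{v}_u$. So, by Lemma~\ref{lem:prune}, the sum in the statement is at most $3\eta\norm{v}_u$.

It remains to compare $\norm{v}_u$ with the optimal value. We have $g(x)\le V^*_{h_j}(e_x)$, so \eqref{eq:told} gives $\norm{p}_g\le S\,V^*_{h_j}(p)$ for all $p\ge0$. By \eqref{eq:bellman} and the nonnegativity of the rewards,
\[
u(x)\le S\max_{\pi'}\sum_{\tau\in\pi'[h_j]}V^*_{h_j}(M_\tau e_x)\le S\,V^*_{h_{j-1}}(e_x).
\]
A second application of \eqref{eq:told} gives $\norm{v}_u\le S^2V^*_{h_{j-1}}(v)$. The lemma follows because $3\eta S^2=\ep/H$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
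Let $\ep_j=(N-1-j)\ep/H$. We show by downward induction on $j$ that
\begin{equation}\label{eq:induction}
W_j(v)\ge(1-\ep_j)\,V^*_{h_j}(v)\qquad\text{for all }v\ge0.
\end{equation}
For $j=N-1$ this holds because $\Pi_{N-1}$ contains every policy from step $h_{N-1}$. Suppose that it holds for some $j\ge1$. Fix $v\ge0$, and let $\pi$ attain the maximum in \eqref{eq:bellman} with $h=h_{j-1}$ and $h'=h_j$. By \eqref{eq:W}, Lemma~\ref{lem:block} and the induction hypothesis,
\begin{align*}
W_{j-1}(v)&\ge\ip{\beta^\pi}{v}+\sum_{\tau\in\pi[h_j]}\hat V_j(M_\tau v)\\
&\ge\ip{\beta^\pi}{v}+(1-\ep_j)\sum_{\tau\in\pi[h_j]}V^*_{h_j}(M_\tau v)-\frac\ep H\,V^*_{h_{j-1}}(v)\\
&\ge(1-\ep_{j-1})\,V^*_{h_{j-1}}(v).
\end{align*}
The last line uses $\ip{\beta^\pi}{v}\ge0$. This proves \eqref{eq:induction}. Since $N\le H$, we conclude that $V^{\hat\pi}=W_0(b_1)\ge(1-\ep)V^*$.

For the running time, note that $r\le5/\rho$ and $r\le4S$. Hence
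\[
|\Gamma_j|\le|\cN_j|\le(OA)^L(S+1)^r(3rS/\eta)^r\le(OA)^L(SH/\ep)^{O(1/\rho)}\le(OA)^{O(L)}.
\]
Each of the at most $H$ iterations makes $S+|\cN_j|$ calls to $\Best_j$. Since $S,H\le2^L$, the total is $(OA)^{O(L)}$ operations, and $L=O(\rho^{-1}\log(SH/\ep))$. The stored trees form a controller of the same size.

Bit lengths do not accumulate across blocks. Each stored value vector is the exact value vector of a deterministic policy. Its entries are therefore at most $H$ times the largest reward, and their denominators divide the product of all denominators in the input. The same holds for $g_j$. The nets are obtained from $g_j$ and the matrices $M_\tau$ by one Gram--Schmidt computation, so they too have polynomial bit length, as do the numbers computed by $\Best_j$.

The claim for observable POMDPs follows from Lemma~\ref{lem:decodable}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

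Both constructions are survival problems. There is an absorbing dead state $\bot$, which emits its own observation $\bot$. The only reward is $1$ if $o_H\ne\bot$. The instances therefore lie within the model of \cite{GMR22}.

\subsection{The exponent $\gamma^{-2}$ is necessary}

\begin{conjecture}[ETH \cite{IP01}]\label{conj:eth}
For some $c_0>0$, satisfiability of $3$-CNF formulas on $n$ variables cannot be decided in time $O(2^{c_0n})$.
\end{conjecture}

\begin{theorem}\label{thm:eth}
Assume Conjecture~\ref{conj:eth}. There is a constant $c>0$ such that the following holds for every fixed $\gamma\in(0,1/5]$. No algorithm computes a number in $[V^*/2,\,2V^*]$ for every $\gamma$-observable POMDP in time $K^{c\log K/\gamma^2}\cdot\poly(\text{input length})$, where $K=\max\{S,A,O,H\}$.
\end{theorem}

As in \cite{GMR22}, the agent must repeatedly satisfy a hidden random clause. We add a password, taking $k=\Theta(\gamma^{-2})$ values, which the agent must name at every step to stay alive. Half of the time the sensor shows only the password. The other half of the time it shows the clause, with a weak hint about the password. The hint is enough for $\Omega(1/\sqrt k)$-observability, but it lets the agent survive with probability only $O(1/k)$. On surviving trajectories, then, the clause leaks at rate $O(\gamma^2)$.

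Let $k$ be the power of two with $\frac1{24\gamma^2}<k\le\frac1{12\gamma^2}$, so that $k\ge2$. Let $\phi$ be a $3$-CNF formula with $n$ variables and $m\le8n^3$ clauses. Set
\[
d=\big\lceil\sqrt{n/k}\,\big\rceil,\qquad\ell=kd,\qquad T=\lceil2me^{2d}\rceil.
\]
Since $d\ell\ge n$, we may add dummy variables and divide the variables into $\ell$ groups of size $d$. The POMDP is defined as follows.
\begin{enumerate}
\item The horizon is $H=T\ell+2$. Steps $2,\dots,H-1$ form $T$ \emph{trials} of $\ell$ \emph{rounds} each. The action at step $1$ is ignored, and the state at step $2$ is alive.
\item A live state is a pair $(z,p)$. Here $p\in[k]$ is the password, and $z=(i,b)\in[m]\times\{0,1\}$ records a clause and whether it has been satisfied. The password is drawn afresh and uniformly in every round. Each trial starts with a fresh uniform clause and with $b=0$.
\item An action consists of a guess in $[k]$ and a string in $\{0,1\}^d$. A wrong guess leads to $\bot$. In round $j$ of a trial the string is an assignment to the $j$th group of variables, and $b$ is set to $1$ if it satisfies clause $i$. If $b$ is still $0$ after the last round of a trial, the state moves to $\bot$.
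\item With probability $1/2$, a live state $(z,p)$ emits the \emph{quiet} observation $p$. Otherwise it emits the \emph{loud} observation $(z,B)$, where $B$ is uniform among the subsets of $[k]$ that contain $p$.
\end{enumerate}

\begin{lemma}\label{lem:hard-observable}
This POMDP is $\gamma$-observable.
\end{lemma}

\begin{proof}
Let $v\in\R^k$ and write $v(B)=\sum_{p\in B}v(p)$. Let $X=v(B)-v([k]\setminus B)$ for a uniformly random $B\subseteq[k]$. Then $X$ is a sum of the $v(p)$ with independent random signs, so $\E X^2=\norm{v}_2^2$ and $\E X^4\le3\norm{v}_2^4$. H\"older's inequality gives $\E|X|\ge\norm{v}_2/\sqrt3$. Hence
\[
\sum_{B\subseteq[k]}2^{-(k-1)}|v(B)|=\E\big[|v(B)|+|v([k]\setminus B)|\big]\ge\E|X|\ge\frac{\norm{v}_1}{\sqrt{3k}}.
\]
Now let $v$ be indexed by all the states. Keeping only the observation $\bot$ and the loud observations, we get
\[
\norm{\bO_h^\top v}_1\ge|v(\bot)|+\frac12\sum_z\frac{\norm{v(z,\cdot)}_1}{\sqrt{3k}}\ge\frac{\norm{v}_1}{\sqrt{12k}}\ge\gamma\norm{v}_1.\qedhere
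\]
\end{proof}

In a loud round, the password is uniform on $B$ given the observation and the entire past. So the best probability of naming it is
\[
\omega=\sum_{B\ne\emptyset}\frac1{k\,2^{k-1}}\le\frac2k.
\]
Let $\sigma=(1+\omega)/2$.

\begin{lemma}\label{lem:gap}
If $\phi$ is satisfiable then $V^*\ge\sigma^{T\ell}$. Otherwise $V^*\le e^{-2}\sigma^{T\ell}$.
\end{lemma}

\begin{proof}
Suppose that $\phi$ is satisfiable. Play a fixed satisfying assignment, name $p$ in quiet rounds, and name any element of $B$ in loud rounds. This survives each round with probability $\sigma$.

Now suppose that $\phi$ is unsatisfiable. Fix a deterministic policy and a trial. Condition on the history before the first observation of that trial, and on the agent being alive. Draw the quiet/loud pattern of the trial in advance. Given a pattern with $j$ loud rounds, the agent survives the trial with probability at most $\omega^j$.

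For the pattern with no loud rounds we can say more. Draw the passwords in advance too. While the agent is alive it sees only these passwords. So whether it names them all, and the assignment it plays if it does, are independent of the clause. That assignment violates some clause, and so the agent survives with probability at most $1-1/m$.

Summing over patterns, the probability of surviving the trial is at most
\[
2^{-\ell}\Big((1+\omega)^\ell-\frac1m\Big)=\sigma^\ell\Big(1-\frac1{m(1+\omega)^\ell}\Big)\le\sigma^\ell\Big(1-\frac{e^{-2d}}m\Big),
\]
because $(1+\omega)^\ell\le e^{2\ell/k}=e^{2d}$. Multiplying over the $T\ge2me^{2d}$ trials proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:eth}}]
Since $e^2>4$, Lemma~\ref{lem:gap} shows that a number in $[V^*/2,2V^*]$ is at least $\sigma^{T\ell}/2$ if and only if $\phi$ is satisfiable. The instance has
\[
S=2mk+1,\qquad A=k2^d,\qquad O\le2m2^k+k+1,\qquad H=T\ell+2.
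\]
As $k$ is fixed, $\log K\le2d+O(\log n)\le4\sqrt{n/k}$ for all large $n$. The instance and the threshold can be written down in time $\poly(K)=2^{o(n)}$. Since $\gamma^{-2}<24k$,
\[
K^{c\log K/\gamma^2}\le\exp\Big(c\cdot\frac{16n}k\cdot24k\Big)=e^{384cn}.
\]
For $c=c_0/1000$, which does not depend on $\gamma$, an algorithm as in the statement would therefore decide satisfiability in time $O(2^{c_0n})$.
\end{proof}

A finite-state controller can be evaluated exactly in time polynomial in its size and the input length. So, with a smaller $c$, the same lower bound applies to finding a controller of value at least $V^*/2$.

\subsection{Lower bound for short-memory policies}

A policy has \emph{window length $L$} if its action at step $h$ depends only on $h$ and on the last $L$ actions and $L$ observations.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:window}}]
The live states are the pairs $(z,p)\in\{\pm1\}^2$, and the actions are $\pm1$. The bit $z$ is uniform and never changes. The password $p$ is drawn afresh and uniformly at each step. The action at step $1$ is ignored. To stay alive, the agent must play $p$ at steps $2,\dots,H-2$, and must play $z$ at step $H-1$.

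At step $2$ the sensor shows the state. At each later step, a live state $(z,p)$ emits
\[
(z,p)\text{ with probability }\tfrac38,\qquad(-z,p)\text{ with probability }\tfrac38,\qquad(z,-p)\text{ with probability }\tfrac14.
\]
On the live states this channel is a convolution over the group $\{\pm1\}^2$, with eigenvalues $1,\frac12,\frac14,-\frac14$. For a vector $v$ on those four states it therefore satisfies $\norm{\bO_h^\top v}_1\ge\norm{\bO_h^\top v}_2\ge\frac14\norm{v}_2\ge\frac18\norm{v}_1$. The dead state is observed exactly, so the POMDP is $\frac18$-observable.

Let $n=H-4$. A policy that always plays the reported password, and remembers $z$ from step $2$, has value $(3/4)^n$. Thus $V^*\ge(3/4)^n$.

Now fix a policy of window length at most $H-4$. Its last action is a function of $a_{3:H-2}$ and $o_{3:H-1}$. Condition on the password at step $2$, and fix one of the $4^n$ sequences $y$ of live observations for steps $3,\dots,H-2$. For each value of $z$, the actions along $y$ are then determined. Say that the policy \emph{deviates} at one of these steps if it does not play the reported password. Given $z$, the probability of seeing the prescribed observation at a step and surviving that step is $\frac3{16}$ without a deviation. It is at most $\frac18=\frac23\cdot\frac3{16}$ with one. We bound the probability, over uniform $z$, of seeing $y$ and surviving to the end.
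\begin{itemize}
\item If the policy deviates along $y$ for at least one value of $z$, this probability is at most $\frac12(1+\frac23)(\frac3{16})^n=\frac56(\frac3{16})^n$.
\item Otherwise $a_{3:H-2}$ is the same for both values of $z$, so the last action depends on $z$ only through $o_{H-1}$. The first coordinate of $o_{H-1}$ equals $z$ with probability $\frac58$, and the second is an independent uniform sign. So the probability is at most $\frac58(\frac3{16})^n$.
\end{itemize}
Summing over $y$ shows that the value of the policy is at most $\frac56(3/4)^n\le\frac56V^*$.
\end{proof}

\appendix

\section{Technical lemmas}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:decodable}}]
Fix a step and write $\bO=\bO_h$. Since $S\ge2$, we have $\gamma\le1$. By the minimax theorem, it suffices to show that under every prior $\mu$ the best decoder is correct with probability at least $\gamma^2/4$. That probability is $G=\sum_ym_y$, where $m_y=\max_x\mu(x)\bO(y|x)$.

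Order the states so that $\mu(1)\ge\dots\ge\mu(S)$. If $\mu(1)\ge1/2$ then $G\ge1/2$ and we are done. Otherwise let $\sigma_i$ be independent random signs, and put
\[
v=\sum_{i\le S/2}\sigma_i\,\mu(2i)\,(e_{2i-1}-e_{2i}).
\]
Then $\norm{v}_1=2\sum_i\mu(2i)\ge1-\mu(1)\ge1/2$. The entries of $v$ sum to zero, so $v$ is a multiple of a difference of two distributions. Observability gives $\norm{\bO^\top v}_1\ge\gamma/2$.

On the other hand, let $p_y=\sum_x\mu(x)\bO(y|x)$. Then
\[
\E\big[(\bO^\top v)(y)^2\big]=\sum_i\mu(2i)^2\big(\bO(y|2i-1)-\bO(y|2i)\big)^2\le\sum_x\mu(x)^2\bO(y|x)^2\le m_yp_y.
\]
Two applications of the Cauchy--Schwarz inequality give $\gamma/2\le\E\norm{\bO^\top v}_1\le\sum_y\sqrt{m_yp_y}\le\sqrt G$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pivot}}]
If $r\ge S$, take $\xi'=\xi$. Otherwise order the standard basis vectors greedily: at each stage, choose a remaining one that is farthest, in the norm $|\cdot|_\Sigma$, from the span of those already chosen. Let $\lambda_1,\dots,\lambda_S$ be the successive distances. They are nonincreasing by the greedy choice, and they are at least $1$ because $\Sigma\succeq I$. The Gram determinant formula gives $\prod_j\lambda_j^2=\det\Sigma$. Hence $\lambda_{r+1}^{2r}\le\prod_{j\le r}\lambda_j^2\le\det\Sigma$.

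Every basis vector is within distance $\lambda_{r+1}$ of the span of the first $r$ chosen ones. By the triangle inequality, $\xi$ is within distance $\lambda_{r+1}\norm{\xi}_1$ of that span, all of whose elements are $r$-sparse.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:net}}]
Consider the semi-inner product $\sum_xg(x)^2p(x)p'(x)$, and let $|\cdot|$ be its seminorm. Then $|p|\le\norm{p}_g\le\sqrt S\,|p|$. Apply Gram--Schmidt to the given vectors without normalizing, and discard any resulting vector of seminorm zero. Rescale the remaining vectors $p_1,\dots,p_k$, where $k\le r$, so that $\norm{p_i}_g=1$. All of these operations are rational. Define
\[
\Net(E,g)=\Big\{\sum_{i\le k}n_ip_i\ :\ n_i\in\mathbb Z,\ |n_i|\le rS/\eta\Big\}.
\]
This set contains $0$ and has at most $(3rS/\eta)^r$ elements.

Let $p\in E$. If $\norm{p}_g=0$, take $z=0$. Otherwise $p$ agrees on the support of $g$ with a combination $\sum_it_ip_i$. By orthogonality, $|t_i|\le|p|/|p_i|\le\sqrt S\norm{p}_g$. Let $\lambda=\eta\norm{p}_g/r$, and let $n_i$ be $t_i/\lambda$ rounded towards zero. Then $|n_i|\le r\sqrt S/\eta$, so $z=\sum_in_ip_i$ lies in the net, and $\norm{p-\lambda z}_g\le k\lambda\le\eta\norm{p}_g$.
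\end{proof}

\end{document}
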